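\documentclass[11pt]{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{lmodern}
\usepackage{microtype}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\aD}{\overline{\mathsf{D}}}
\newcommand{\aS}{\overline{S}}
\newcommand{\rrd}{\mathrm{d}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\xc}[1]{\par\vspace{.1cm}\noindent{\em #1} }
\newcommand{\mab}[1]{\par\vspace{.1cm}\noindent{\textbf{#1 }}}

\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title[Long-horizon Minimum Energy Control]{On Long-horizon Minimum Energy Control\\ of Integrable Systems}
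\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider control-affine systems with an integrable drift, given in action-angle form with any number of frequencies. Under a rank condition on the input matrix and transversality of the resonances, the least energy needed to pass from one invariant torus to another in time $T$ is $\sD^2/T+o(1/T)$. Here $\sD$ is a length distance, determined on each resonance by a periodic control problem for a pendulum. An analogous limit holds for the minimum time with small controls. In general, $\sD$ differs from the distance given by averaging. For the energy cost and a nondegenerate frequency map, the two agree on a closed set of pairs of tori of positive measure. If moreover there are at least three frequencies, the frequency vector has no zero, and the input matrix is generic, then this set is nowhere dense.
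\end{abstract}

\maketitle

\section{Introduction}

Let $\T^n:=\R^n/2\pi\Z^n$. This paper is about control systems of the form
\begin{equation}\label{eq:sys}
\dot x=B(x,\theta)u,\qquad \dot\theta=\omega(x)+G(x,\theta)u,
\end{equation}
where $x(t)\in\R^d$, $\theta(t)\in\T^n$, and $u(t)\in\R^m$. The maps $\omega$, $B$, and $G$ are smooth, and $B$ is bounded. Without control, $x$ is constant and $\theta$ rotates with frequency vector $\omega(x)$. A control-affine system with completely integrable drift, such as a collection of anharmonic oscillators, takes the form~\eqref{eq:sys} in action-angle coordinates. The case where these coordinates cover only an open subset of $\R^d$ is treated in Subsection~\ref{ssec:open}.

For $a,b\in\R^d$ and $\theta_0\in\T^n$, the {\em minimum energy} of a transfer in time $T$ is
\begin{equation}\label{eq:ET}
E_T(a,\theta_0;b):=\inf_u\int_0^T|u(t)|^2\,\rrd t\quad\mbox{s.t. } x(0)=a,\quad\theta(0)=\theta_0,\quad x(T)=b.
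\end{equation}

Belabbas and Chen~\cite{BC} showed that, for a stabilizable linear system, imaginary eigenvalues are exactly what prevents the infinite-horizon minimum energy problem from being solvable for all initial states. For a controllable, diagonalizable system with imaginary spectrum, they found that the minimum energy is asymptotic to a constant over $T$. The constant comes from the time average of the Gramian, in which two modes are coupled only if their eigenvalues coincide~\cite[Section~4]{BC}. It can therefore jump when frequencies collide. The frequencies of a linear system are fixed. In~\eqref{eq:sys} the controller can move them, and may profit from making them collide. We ask what the constant becomes in that case.

The customary answer is given by the method of averaging. With $\rrd\theta$ the Haar probability measure, set
\begin{equation}\label{eq:avg}
\aS(x):=\int_{\T^n}B(x,\theta)B(x,\theta)^\top\rrd\theta,\qquad |v|_x^2:=v^\top\aS(x)^{-1}v,
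\end{equation}
and let $\aD$ be the distance of this Riemannian metric. Averaging predicts that $TE_T\to\aD(a,b)^2$. The method is well developed for a single nonvanishing frequency~\cite{Chaplais,BonnardCaillau,BombrunPomet}, and under nonresonance conditions~\cite{ArisawaLions,AlvarezBardi}. The general convergence theorems for singularly perturbed control systems~\cite{Gaitsgory,ArtsteinGaitsgory,AlvarezBardi} require long-run averages at frozen $x$ to be independent of the initial angle. This typically fails at every {\em resonance}, that is, wherever $k\cdot\omega(x)=0$ for some nonzero $k\in\Z^n$, and for $n\geq2$ the resonances are typically dense. The averaging of extremals with two frequencies is examined in~\cite{DCP}. To our knowledge, even the convergence of $TE_T$ has not been established in the presence of resonances.

We work with the following class of systems.

\begin{definition}[Regular system]
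System~\eqref{eq:sys} is {\em regular} if the following hold at every $(x,\theta)$:
\begin{itemize}
\item[(R1)] The columns of the matrices $B(x,\theta+t\omega(x))$, for $t\geq0$, span $\R^d$.
\item[(R2)] If $k_1,\ldots,k_r\in\Z^n$ are linearly independent and orthogonal to $\omega(x)$, then the gradients of the functions $k_i\cdot\omega$ at $x$ are linearly independent.
\end{itemize}
\end{definition}

Condition (R1) says that the linearization along each free motion can steer $x$, and it implies that $\aS>0$. Both conditions are generic among systems for which $\omega$ has no zero, even with a single input (Lemma~\ref{lem:generic}). We call $\omega$ {\em nondegenerate} if $\rank\begin{bmatrix}\omega(x)&\omega'(x)\end{bmatrix}=n$ for all $x$. This implies (R2), and it is implied by each of the Kolmogorov and isoenergetic conditions.

\begin{problem}[Long-horizon minimum energy control]
For a regular system, decide whether $TE_T(a,\theta_0;b)$ converges as $T\to\infty$, identify the limit, and compare it with $\aD(a,b)^2$.
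\end{problem}

Our answer is as follows. The distance $\sD$ is constructed in Section~\ref{sec:main}; we do not require distances to be symmetric.

\begin{theorem}\label{th:main0}
Let system~\eqref{eq:sys} be regular.
\begin{enumerate}
\item For all $a,b\in\R^d$, uniformly in $\theta_0$,
$$\lim_{T\to\infty}TE_T(a,\theta_0;b)=\sD(a,b)^2,$$
where $\sD$ is the length distance~\eqref{eq:D} with $p=2$. It does not depend on $G$, and $\sD\leq\aD$.
\item If $\omega$ is nondegenerate, then the set $\cA:=\{(a,b)\mid\sD(a,b)=\aD(a,b)\}$ is closed and has positive Lebesgue measure.
\item If $\omega$ is nondegenerate and has no zero, and if $n\geq3$, then for generic $B$ the set $\cA$ is nowhere dense.
\end{enumerate}
\end{theorem}

In the setting of item~3, averaging thus gives the exact constant on a set of transfers of positive measure, and a wrong constant on an open dense set.

\mab{Extension to minimum time:}
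We prove the convergence in item~1 for the $\mathrm{L}^p$ norm of the control, for every $1<p\leq\infty$. The case $p=\infty$ gives the asymptotics of the minimum time under a constraint $|u|\leq\epsilon$ (Corollary~\ref{cor:time}), which Bombrun and Pomet~\cite{BombrunPomet} studied for one frequency. If $\omega'(b)$ has rank $n$, then one may also prescribe the final angle without changing the limit.

\mab{The issue with resonances.}
For differential equations, averaging survives resonances because the initial conditions that are captured by them have small measure~\cite[Chapter~6]{AKN}. A controller can choose to be captured. Indeed, near a resonance the phase $\varphi=k\cdot\theta$ behaves like a double integrator. Shifting it takes energy of order $T^{-3}$, which is negligible next to $T^{-1}$. The use of capture as a means of control was proposed by Vainchtein and Mezi\'c~\cite{VM}, and it underlies autoresonance~\cite{FF}.

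What has to be determined is the best use of a resonance. One guess is to lock the phase at its most favorable value. Another is to allow any mixture of phases, as in the method of occupational measures. These resemble the regular and singular strategies along an interface in~\cite{BBC}. Both guesses are wrong in general (Proposition~\ref{prop:example}). The phase has inertia, and the correct cost is the value of a periodic optimization problem of second order, of the kind studied by Leizarowitz and Mizel~\cite{LM}. The limit is then a stratified control problem similar to those of~\cite{BH}, but with a family of strata that is typically dense.

\mab{Outline of our approach:}
Section~\ref{sec:main} states two results that contain Theorem~\ref{th:main0}. The first (Theorem~\ref{thm:limit}) identifies the limit. The second (Theorem~\ref{thm:avg}) compares it with averaging, and is proved in Section~\ref{sec:avg}. There we show that a geodesic of~\eqref{eq:avg} which is tangent to a resonance can generically be improved, whereas a short geodesic satisfying a Diophantine condition cannot.

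Theorem~\ref{thm:limit} is proved in three stages. Section~\ref{sec:pend} treats a model system, which is a controlled version of the classical pendulum approximation at a resonance~\cite[Chapter~6]{AKN}. Section~\ref{sec:short} compares~\eqref{eq:sys} with this model. The natural time scale of the pendulum is $\sqrt T$, but we need the comparison over times of order $T$. We obtain it by straightening the resonance and matching the two systems exactly on a time grid. The phase error is then bounded by the $\mathrm{L}^1$ norm of the control, whatever the duration, and the nearby resonances never have to be counted. Section~\ref{sec:general} passes from short transfers to arbitrary ones.

\mab{Notations:}
We write $|\cdot|$ for the Euclidean norm, $\omega'$ for the Jacobian of $\omega$, and $\beta$ for the supremum of the operator norm of $B$. If $A$ has full row rank, then $A^+:=A^\top(AA^\top)^{-1}$. A vector $k\in\Z^n$ is {\em primitive} if its entries have greatest common divisor $1$. The metric~\eqref{eq:avg} is complete because $\aS\leq\beta^2I$; geodesics and $\exp$ refer to it. We let $\cB$ be the Fr\'echet space of smooth bounded maps $B$, with uniform convergence of the values and locally uniform convergence of all derivatives. A property of $B$ is {\em generic} if it holds on a dense $G_\delta$ subset of $\cB$. Constants $C$ may change from line to line.

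\section{Main Results}\label{sec:main}

From now on, system~\eqref{eq:sys} is regular. Fix $p\in(1,\infty]$ and let $1/p+1/q=1$. The {\em effort} of a function $f$ on an interval $J$ is
$$\cE_J(f):=|J|^{1/q}\|f\|_{\mathrm{L}^p(J)}.$$
We omit $J$ when it is the whole domain of $f$. If $J$ is divided into intervals $J_i$, then H\"older's inequality gives
\begin{equation}\label{eq:effort}
\int_J|f|\leq\sum_i\cE_{J_i}(f)\leq\cE_J(f)\leq|J|\max_i\frac{\cE_{J_i}(f)}{|J_i|}\leq|J|\,\|f\|_{\mathrm{L}^\infty}.
\end{equation}
Also, an inequality $\cE_{J_i}(f)\leq c\,\cE_{J_i}(g)$ that holds for all $i$ holds on $J$. We let $e_T(a,\theta_0;b)$ be the infimum of $\cE(u)$ under the constraints in~\eqref{eq:ET}. For $p=2$, we have $e_T^2=TE_T$.

The resonances at a point $x$ form the lattice
$$\Lambda(x):=\{k\in\Z^n\mid k\cdot\omega(x)=0\}.$$
Let $r$ be its rank and let the rows of $N\in\Z^{r\times n}$ be a basis of it. Set
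$$A:=N\omega'(x)\in\R^{r\times d},\qquad V(x):=\ker A.$$
By (R2), $A$ has rank $r$, and $V(x)$ is the tangent space at $x$ of the manifold $\{N\omega=0\}$. We call $\varphi=N\theta\in\T^r$ the {\em phase}. If $r=0$, there is no phase and $V(x)=\R^d$.

For $\ell>0$ and $\lambda\in\R^d$, let
$$H_\ell(x,\theta;\lambda):=\Big(\frac1\ell\int_0^\ell|B(x,\theta+t\omega(x))^\top\lambda|^q\,\rrd t\Big)^{1/q}.$$
Fix $x$ and let $\ell\to\infty$. By the Kronecker--Weyl theorem, $H_\ell$ converges, uniformly in $\theta$ and in unit $\lambda$, to the $\mathrm{L}^q$ mean of $|B^\top\lambda|$ over the fiber $\{\theta'\mid N\theta'=N\theta\}$. We denote this mean by $H(x,N\theta;\lambda)$.

Let $X\subset\R^d$ be compact. By (R1) and compactness, there is $\ell_0=\ell_0(X)$ such that $H_{\ell_0}$ has a positive lower bound for $x\in X$ and $|\lambda|=1$. Cutting $[0,\ell]$ into pieces, we get a positive lower bound valid for all $\ell\geq\ell_0$. Hence $H_\ell(x,\theta;\cdot)$ and $H(x,\varphi;\cdot)$ are norms. We denote their dual norms by $\|\cdot\|_{x,\theta,\ell}$ and $\|\cdot\|_{x,\varphi}$. For $x\in X$ and $\ell\geq\ell_0$,
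\begin{equation}\label{eq:equiv}
\beta^{-1}|\xi|\leq\|\xi\|_{x,\theta,\ell}\leq C_X|\xi|,\qquad\beta^{-1}|\xi|\leq\|\xi\|_{x,\varphi}\leq C_X|\xi|.
\end{equation}
For $p=2$, with $Q_k(x)$ the Fourier coefficients of $BB^\top$ in $\theta$, we have
\begin{equation}\label{eq:S}
\|\xi\|_{x,\varphi}^2=\xi^\top S(x,\varphi)^{-1}\xi,\qquad S(x,N\theta):=\sum_{k\in\Lambda(x)}Q_k(x)e^{\mathrm{i}k\cdot\theta}.
\end{equation}
The matrix $S$ is the counterpart of the averaged Gramian of~\cite{BC}.

\begin{definition}[Pendulum system]
The {\em pendulum system at $x$} is
\begin{equation}\label{eq:pend}
\dot z=\xi,\qquad\dot\varphi=Az,
\end{equation}
with state $(z,\varphi)\in\R^d\times\T^r$ and input $\xi\in\mathrm{L}^p$. The effort of a trajectory is that of the function $t\mapsto\|\xi(t)\|_{x,\varphi(t)}$. A {\em cycle} with displacement $v\in V(x)$ is a trajectory, of any duration $\tau>0$, such that $z(\tau)=z(0)+v$ and $\varphi(\tau)=\varphi(0)$. We let $F(x,v)$ be the infimum of the efforts of these cycles.
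\end{definition}

Along a cycle, $\ddot\varphi=A\xi$, and both $\varphi$ and $\dot\varphi$ return to their initial values. The number $F(x,v)$ does not depend on the basis $N$. We define
\begin{equation}\label{eq:D}
\sD(a,b):=\inf_\gamma\int_0^1F(\gamma(s),\dot\gamma(s))\,\rrd s,
\end{equation}
over all absolutely continuous curves $\gamma$ from $a$ to $b$. The next proposition shows that the integral makes sense.

\begin{proposition}\label{prop:F}
The following items hold:
\begin{enumerate}
\item $F(x,\cdot)$ is positively homogeneous, and $F(x,v)\leq\min_\varphi\|v\|_{x,\varphi}$. If a norm $\|\cdot\|_*$ is at most $\|\cdot\|_{x,\varphi}$ for every $\varphi$, then $F(x,v)\geq\|v\|_*$.
\item $F$ is Borel, and every absolutely continuous curve satisfies $\dot\gamma\in V(\gamma)$ almost everywhere.
\item $\sD$ satisfies the triangle inequality, is locally Lipschitz, and $\sD(a,b)\geq|a-b|/\beta$.
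\item If $p=2$, then $F(x,v)=|v|_x$ whenever $\Lambda(x)=\{0\}$, and $\sD\leq\aD$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $\mu>0$, the rescaling
\begin{equation}\label{eq:scale}
(z(t),\varphi(t))\mapsto(\mu z(\mu t),\varphi(\mu t))
\end{equation}
preserves~\eqref{eq:pend}. It divides the duration by $\mu$, and multiplies the displacement and the effort by $\mu$. This gives homogeneity. The upper bound in item~1 comes from the {\em locked} cycles, with $z(t)=tv$ on $[0,1]$ and $\varphi$ constant. The lower bound holds because the effort of a cycle is at least $\int\|\xi\|_*\geq\|v\|_*$.

The level sets of $x\mapsto\Lambda(x)$ are Borel and countable in number. On each of them we fix $N$, so that $A$ and $\|\cdot\|_{x,\varphi}$ are continuous in $x$. Take a cycle $(z,\varphi)$ for $(x,v)$ and a nearby pair $(x_1,v_1)$ over the same level set, with matrix $A_1$. The curve
$$z_1(t):=z(t)+A_1^+(A-A_1)z(t)+\frac t\tau\big(v_1-v+A_1^+A_1v\big)$$
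satisfies $A_1z_1=Az$ and has displacement $v_1$. So $(z_1,\varphi)$ is a cycle for $(x_1,v_1)$, and its effort is close to that of $(z,\varphi)$. Thus $F$ is upper semicontinuous over each level set, and hence Borel. Next, for each $k\in\Z^n$, the derivative of $k\cdot\omega(\gamma)$ vanishes almost everywhere on the zero set of this function. This proves item~2.

By homogeneity, the integral in~\eqref{eq:D} is invariant under increasing reparametrization, so curves can be concatenated. The rest of item~3 follows from item~1 and~\eqref{eq:equiv}.

The first claim of item~4 follows from item~1. By (R2), the resonant points form a countable union of hypersurfaces. Given a smooth curve $\gamma$, Fubini's theorem shows that for almost every $y\in\R^d$ the curve $\gamma+y$ is nonresonant at almost all times. Its length in~\eqref{eq:D} is then its Riemannian length. Letting $y\to0$ and using the continuity of $\sD$, we get $\sD\leq\aD$.
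\end{proof}

Our first result identifies the limit.

\begin{theorem}\label{thm:limit}
Let system~\eqref{eq:sys} be regular, $1<p\leq\infty$, and $a,b\in\R^d$. Then
$$\lim_{T\to\infty}e_T(a,\theta_0;b)=\sD(a,b),$$
uniformly in $\theta_0$. Moreover:
\begin{enumerate}
\item For any sequence of transfers with $T\to\infty$ and effort tending to $\sD(a,b)$, a subsequence of the curves $s\mapsto x(Ts)$ converges uniformly to a minimizer of~\eqref{eq:D}.
\item For $v\in V(a)$, we have $\sD(a,a+hv)=hF(a,v)+o(h)$ as $h\downarrow0$.
\item If $\rank\omega'(b)=n$, then the limit is the same, uniformly in $\theta_0$ and $\theta_1$, under the further constraint $\theta(T)=\theta_1$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Minimum time]\label{cor:time}
Let $a\neq b$, and let $T_\epsilon$ be the infimum of the durations of transfers from $(a,\theta_0)$ to $\{b\}\times\T^n$ with $|u|\leq\epsilon$. Then $\epsilon T_\epsilon\to\sD(a,b)$ as $\epsilon\to0$, where $\sD$ is taken with $p=\infty$.
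\end{corollary}

\begin{proof}
Such a transfer exists in time $T$ if $\epsilon T>e_T$, and only if $\epsilon T\geq e_T$. Since $e_T\geq|a-b|/\beta$, all these times tend to infinity as $\epsilon\to0$. Now apply Theorem~\ref{thm:limit}.
\end{proof}

To compare $\sD$ with $\aD$, let $R_k:=\{x\mid k\cdot\omega(x)=0\}$ for primitive $k$. We will use the following condition, which is generic when $d\geq2$ (Lemma~\ref{lem:generic}):
\begin{itemize}
\item[(R3)] For every primitive $k$, the $k$th Fourier coefficient of $\theta\mapsto|B(x,\theta)^\top\aS(x)^{-1}v|^2$ is nonzero for a dense set of $(x,v)$ in the tangent bundle of $R_k$.
\end{itemize}

\begin{theorem}\label{thm:avg}
Let system~\eqref{eq:sys} be regular, $\omega$ be nondegenerate, and $p=2$.
\begin{enumerate}
\item For almost every $(a,v)\in\R^d\times\R^d$, the pair $(a,\exp_a(sv))$ belongs to $\cA$ for all sufficiently small $s>0$. In particular, $\cA$ has positive measure.
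\item If $n\geq3$ and {\rm(R3)} holds, then $\sD<\aD$ on an open dense subset of $\R^d\times\R^d$.
\end{enumerate}
\end{theorem}

The set $\cA$ is closed because $\sD$ and $\aD$ are continuous. So Theorem~\ref{th:main0} follows from Proposition~\ref{prop:F}, the two theorems above, and Lemma~\ref{lem:generic}.

The error made by averaging can be arbitrarily large. Consider $n$ planar rotors driven by a common field, each with an individual input of strength $\epsilon>0$:
\begin{equation}\label{eq:rotors}
\dot x_j=u_1\cos\theta_j+u_2\sin\theta_j+\epsilon u_{j+2},\qquad\dot\theta_j=x_j,\qquad j=1,\ldots,n.
\end{equation}
This system is regular. A {\em cluster} at $x$ is a maximal set of indices with equal $x_j$. A vector $v\in V(x)$ takes a single value $v_K$ on each cluster $K$.

\begin{corollary}[An ensemble of rotors]
For system~\eqref{eq:rotors} and $p=2$,
$$F(x,v)^2=\sum_K\frac{|K|}{|K|+\epsilon^2}\,v_K^2.$$
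For all $n$ and all $a,b\in[0,1]^n$, we have $\lim_{T\to\infty}TE_T\leq4$, whereas $\aD(a,b)^2=|a-b|^2/(1+\epsilon^2)$.
\end{corollary}

\begin{proof}
The entries of $BB^\top$ are $\cos(\theta_i-\theta_j)+\epsilon^2\delta_{ij}$. So $\aS=(1+\epsilon^2)I$, and $S$ consists of the diagonal blocks of $BB^\top$ indexed by the clusters. The matrix $[\cos(\theta_i-\theta_j)]_{i,j\in K}$ is positive semidefinite with trace $|K|$. Hence the block of $K$ is at most $(|K|+\epsilon^2)I$. At $\theta=0$, the constant vectors are eigenvectors of this block with eigenvalue $|K|+\epsilon^2$. The two bounds in item~1 of Proposition~\ref{prop:F} therefore coincide, which gives the formula for $F$. Finally, let $\gamma_j(s):=\max(a_j,2s)$ for $s\leq\frac12$ and $\gamma_j(s):=\max(b_j,2-2s)$ for $s\geq\frac12$. At most one cluster moves at a time, so $F(\gamma,\dot\gamma)\leq2$.
\end{proof}

For small $\epsilon$, a whole cluster is moved at about the price of one rotor, as in branched transport~\cite{Xia}. Averaging can thus overestimate the energy by a factor of order $n$.

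We prove Theorem~\ref{thm:avg} first. The proof of Theorem~\ref{thm:limit} comes afterwards and does not depend on it.

\section{Proof of Theorem~\ref{thm:avg}}\label{sec:avg}

In this section $p=2$. The two items are proved in Subsections~\ref{ssec:exact} and~\ref{ssec:fail}, and the genericity of our conditions in Subsection~\ref{ssec:generic}.

\subsection{Proof of item~1}\label{ssec:exact}

Let $v\neq0$ and $\gamma_0(s):=\exp_a(sv)$. We call $(a,v)$ {\em Diophantine} if there are $c>0$ and a neighborhood of $0$ such that, for all $s$ in it and all nonzero $k\in\Z^n$,
\begin{equation}\label{eq:dioph}
|k\cdot\omega(a)|\geq\frac c{|k|^n},\qquad|k\cdot\omega(\gamma_0(s))|+|k\cdot\omega'(\gamma_0(s))\dot\gamma_0(s)|\geq\frac c{|k|^n}.
\end{equation}
This property depends on $v$ only through its direction. It allows $\gamma_0$ to cross resonances, but not at too small an angle.

\begin{lemma}\label{lem:dioph}
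If $\omega$ is nondegenerate, then almost every $(a,v)$ is Diophantine.
\end{lemma}

\begin{proof}
All estimates are on compact sets and are uniform in the unit vector $\nu\in\R^n$. By nondegeneracy, $|\nu\cdot\omega|+|\nu^\top\omega'|$ has a positive lower bound. So, for small $\rho$, the set of $x$ with $|\nu\cdot\omega(x)|\leq\rho$ has measure $O(\rho)$, and the set
$$Z_\rho:=\{(x,w)\mid|\nu\cdot\omega(x)|+|\nu\cdot\omega'(x)w|\leq\rho\}$$
has measure $O(\rho^2)$. An orbit of the geodesic flow that meets $Z_\rho$ at a time $|s|\leq1$ lies in $Z_{C\rho}$ at one of $O(1/\rho)$ fixed times. The flow distorts volume by a bounded factor, so the initial points of such orbits have measure $O(\rho)$. Take $\nu=k/|k|$ and $\rho=c|k|^{-n-1}$, and sum over $k$. The set where~\eqref{eq:dioph} fails for some $|s|\leq1$ has measure $O(c)$, and $c$ is arbitrary.
\end{proof}

\begin{proposition}\label{prop:exact}
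If $(a,v)$ is Diophantine and $|v|_a=1$, then $\sD(a,\gamma_0(s))=\aD(a,\gamma_0(s))=s$ for all small $s>0$.
\end{proposition}

\begin{proof}
We have $\sD\leq\aD\leq s$, so it suffices to show that $\sD\geq s$. Take a small hypersurface through $a$ orthogonal to $v$, and the associated normal coordinates $(t,y)\in\R\times\R^{d-1}$. In them, $\gamma_0(t)=(t,0)$, and $\partial_t$ is the gradient of $t$ and has unit length.

Let $\gamma$ join $a$ to $\gamma_0(s)$ with $\int F(\gamma,\dot\gamma)\leq s$. Its Euclidean length is at most $\beta s$. So it stays in the chart, and its Riemannian length $l$ is at most $Cs$. Parametrize it by Riemannian arclength, and set $\alpha:=|\dot\gamma-\partial_t|_\gamma$ and $\rho:=\max|y(\gamma)|$. Since $\rrd t(\dot\gamma)=1-\alpha^2/2$ and $|\rrd y(\dot\gamma)|\leq C\alpha$, we have
\begin{equation}\label{eq:excess}
l=s+\frac12\int\alpha^2,\qquad\rho^2\leq Cl\int\alpha^2.
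\end{equation}

We claim that, almost everywhere,
\begin{equation}\label{eq:claim}
F(\gamma,\dot\gamma)\geq1-Cs(\rho^2+\alpha^2).
\end{equation}
At a nonresonant point, $F(\gamma,\dot\gamma)=1$. Let $x$ be a resonant point of $\gamma$ with $\dot\gamma\in V(x)$, and let $k$ be a shortest nonzero element of $\Lambda(x)$. By~\eqref{eq:S} and the smoothness of $B$, we have $S(x,\varphi)\leq(1+C|k|^{-3(n+1)})\aS(x)$ for all $\varphi$. Item~1 of Proposition~\ref{prop:F} yields
$$F(x,\dot\gamma)\geq1-C|k|^{-3(n+1)}.$$
Now, $k\cdot\omega(x)=0$ and $k\cdot\omega'(x)\dot\gamma=0$. The point $x$ is within $\beta s$ of $a$, and $(x,\dot\gamma)$ is within $C(\rho+\alpha)$ of $(\gamma_0,\dot\gamma_0)$ evaluated at $t(x)$. The two inequalities in~\eqref{eq:dioph} thus give
$$|k|^{-(n+1)}\leq Cs,\qquad|k|^{-(n+1)}\leq C(\rho+\alpha).$$
Multiplying the first by the square of the second proves~\eqref{eq:claim}.

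Integrating~\eqref{eq:claim} and using~\eqref{eq:excess}, we obtain $\int F(\gamma,\dot\gamma)\geq s+(\frac12-Cs)\int\alpha^2$. This is at least $s$ when $s$ is small.
\end{proof}

Lemma~\ref{lem:dioph} and Proposition~\ref{prop:exact} give the first claim of item~1. Hence there is a bounded set of pairs $(a,v)$, of positive measure, on which the claim holds with a common threshold for $s$. For a fixed small $s$, the map $(a,v)\mapsto(a,\exp_a(sv))$ is a diffeomorphism on a neighborhood of this set. So $\cA$ has positive measure.\hfill\qed

\subsection{Proof of item~2}\label{ssec:fail}

\begin{proposition}\label{prop:gain}
Let $\Lambda(x)$ have rank one, let $v\in V(x)$ satisfy $|v|_x=1$, and set $\lambda:=\aS(x)^{-1}v$. Suppose that $g(\varphi):=\lambda^\top S(x,\varphi)\lambda$ is not constant. Then:
\begin{enumerate}
\item There is $w\in V(x)$ such that $F(x,w)<\lambda\cdot w$.
\item If a minimizing geodesic from $a$ to $b$ passes through $x\neq b$ in the direction $v$, possibly with $x=a$, then $\sD(a,b)<\aD(a,b)$.
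\end{enumerate}
\end{proposition}

\begin{proof}
We omit $x$ from the notation for $S$.

\xc{Proof of item~1.}
The mean of $S$ over $\T^1$ is $\aS$. So $g$ has mean $1$, and $f(\varphi):=AS(\varphi)\lambda$ has mean $Av=0$. Write $f=-U'$ with $U$ smooth on $\T^1$. Every smooth $\tau$-periodic curve $\varphi$ in $\T^1$ is the phase of a cycle, namely the one with
$$z(0):=A^+\dot\varphi(0),\qquad\xi:=S(\varphi)\lambda+A^+(\ddot\varphi-f(\varphi)).$$
Let $w\in V(x)$ be its displacement. Completing the square gives
\begin{equation}\label{eq:square}
2\lambda\cdot\xi-\|\xi\|_{x,\varphi}^2=\lambda^\top S(\varphi)\lambda-\|\xi-S(\varphi)\lambda\|_{x,\varphi}^2.
\end{equation}
Also, $2F(x,w)\leq\tau+\int_0^\tau\|\xi\|_{x,\varphi}^2$ by the inequality of arithmetic and geometric means. Hence, with a constant $C_1$ independent of the curve,
$$2\big(\lambda\cdot w-F(x,w)\big)\geq\cJ(\varphi):=\int_0^\tau\big[g(\varphi)-1-C_1(\ddot\varphi-f(\varphi))^2\big]\,\rrd t.$$
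It suffices to find a periodic curve with $\cJ>0$. Suppose that there is none.

The equation $\ddot\varphi=f(\varphi)$ preserves area on the cylinder $\T^1\times\R$, as well as the function $\mathcal H=\frac12\dot\varphi^2+U(\varphi)$. By Sard's theorem, almost every point is either an equilibrium or lies on a regular level of $\mathcal H$. So almost every solution is periodic. Let $M$ be the function on the cylinder given by the time average of $g-1$ along solutions. By our supposition, $M\leq0$ almost everywhere. For $E>\max U$, the invariance of area gives
$$\int_{\{\mathcal H\leq E\}}M=\int_{\{\mathcal H\leq E\}}(g-1)=2\int_0^{2\pi}(g-1)\sqrt{2(E-U)}\,\rrd\varphi.$$
Since $g-1$ has mean zero, the right side tends to $0$ as $E\to\infty$. Thus $M=0$ almost everywhere.

We can therefore choose a solution $\varphi_0$ with $\mathcal H>\max U$ and $\cJ(\varphi_0)=0$. It visits every point of $\T^1$, so $g'(\varphi_0)$ is not identically zero. For small $\epsilon>0$,
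$$\cJ\big(\varphi_0+\epsilon g'(\varphi_0)\big)=\epsilon\int_0^\tau g'(\varphi_0)^2\,\rrd t+O(\epsilon^2)>0,$$
which is a contradiction.

\xc{Proof of item~2.}
The Riemannian inner product of $v$ and $w$ is $\lambda\cdot w$. The first variation of length thus gives $\aD(x+hw,b)\leq\aD(x,b)-h\lambda\cdot w+o(h)$. By Proposition~\ref{prop:F} and item~2 of Theorem~\ref{thm:limit},
\begin{align*}
\sD(a,b)&\leq\aD(a,x)+\sD(x,x+hw)+\aD(x+hw,b)\\
&\leq\aD(a,b)-h\big(\lambda\cdot w-F(x,w)\big)+o(h).
\end{align*}
Take $h>0$ small.
\end{proof}

We now prove item~2 of Theorem~\ref{thm:avg}. Call $(x,v)$, with $v\neq0$, {\em good} if $(x,v/|v|_x)$ meets the hypotheses of Proposition~\ref{prop:gain}. We claim that good pairs are dense in $\R^d\times\R^d$.

Given $(x,v)$, we can choose a unit vector $\nu$ orthogonal to $\omega(x)$ and to $\omega'(x)v$, because $n\geq3$. By nondegeneracy, $\nu^\top\omega'(x)\neq0$. So the map
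$$(x_1,v_1)\mapsto\big(\nu\cdot\omega(x_1),\ \nu\cdot\omega'(x_1)v_1\big)$$
vanishes at $(x,v)$ and is a submersion there. It still has a zero near $(x,v)$ when $\nu$ is replaced by a nearby $k/|k|$ with $k$ primitive. Hence the union of the tangent bundles of the $R_k$ is dense. In each of them, the Fourier coefficient in (R3) is nonzero on an open dense set. By (R2), the points of $R_k$ with $\Lambda(x)\neq\Z k$ lie in countably many hypersurfaces of $R_k$. At the other points, the coefficient in (R3) is a nonzero multiple of the first Fourier coefficient of $g$. This proves the claim.

Consider the pairs $(a,v)$, with $v\neq0$, for which $s\mapsto\exp_a(sv)$ is minimizing beyond $s=1$. They form an open set, by continuity of the cut time. Its image under $(a,v)\mapsto(a,\exp_av)$ is dense, by the Hopf--Rinow theorem. So the image of the good pairs in this set is dense, and $\sD<\aD$ there by Proposition~\ref{prop:gain}. The set $\{\sD<\aD\}$ is open by continuity.\hfill\qed

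\subsection{Genericity of the conditions}\label{ssec:generic}

\begin{lemma}\label{lem:generic}
Let $\omega$ be any smooth map and $m\geq1$.
\begin{enumerate}
\item For almost every $c\in\R^n$, the map $\omega+c$ satisfies {\rm(R2)}.
\item If $\omega$ has no zero, then a generic $B$ satisfies {\rm(R1)}.
\item If moreover {\rm(R2)} holds and $d\geq2$, then a generic $B$ satisfies {\rm(R3)}.
\end{enumerate}
\end{lemma}

\begin{proof}
Item~1 follows from Sard's theorem applied to $N\omega$, for each integer matrix $N$ of full row rank.

Over a compact set of $x$, condition (R1) is open in $\cB$. It remains to show that it is dense. Let $\partial:=\omega(x)\cdot\partial_\theta$. Condition (R1) holds if the matrix $\begin{bmatrix}B&\partial B&\cdots&\partial^{j-1}B\end{bmatrix}$ has rank $d$ everywhere. Since $\omega\neq0$, this matrix is at each point a surjective linear function of the jet of $B$. The matrices of lower rank form finitely many submanifolds of codimension at least $jm-d+1$, which exceeds $d+n$ for large $j$. Thom's transversality theorem now gives item~2.

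For item~3, fix $k$ and a tangent vector $(x,v)$ of $R_k$ with $v\neq0$. The coefficient in (R3), multiplied by $(\det\aS(x))^3$, is a continuous polynomial on $\cB$. It is not identically zero. Indeed, let $B$ have a single nonzero column, independent of $x$, whose entries are orthonormal in $\mathrm{L}^2(\T^n)$ and whose inner product with $v$ is a nonzero multiple of $1+\cos(k\cdot\theta)$. Then $\aS=I$ and the coefficient is nonzero. So the polynomial is nonzero on an open dense set. Intersect these sets over $k$ and over a countable dense set of $(x,v)$.
\end{proof}

Note that a nondegenerate $\omega$ with $n\geq3$ forces $d\geq2$, so the lemma applies in item~3 of Theorem~\ref{th:main0}.

\section{The case of the pendulum system}\label{sec:pend}

We return to a general $p\in(1,\infty]$. Fix $a\in\R^d$ and consider the pendulum system at $a$. Constants may depend on $a$. The main result of this section is the following.

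\begin{theorem}\label{thm:pend}
There is a constant $C$ with the following property. Let $v\in V(a)$ and $\rho>0$. For all $T$ larger than a threshold depending on $v$ and $\rho$, and all $z_0,z_1$ with $|z_0|\leq\rho$ and $|z_1-v|\leq\rho$:
\begin{enumerate}
\item Every trajectory of duration $T$ from $z=z_0$ to $z=z_1$ has effort at least $F(a,v)-C\rho$.
\item For every initial phase, one such trajectory has effort at most $F(a,v)+C\rho$.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:pend}}

We first show that the phase is cheap to change.

\begin{lemma}\label{lem:link}
Any two states $(z_0,\varphi_0)$ and $(z_1,\varphi_1)$ can be joined in any time $\tau>0$ with effort at most $C(|z_1-z_0|+1/\tau)$.
\end{lemma}

\begin{proof}
Use $\xi=(z_1-z_0)/\tau\pm4\tau^{-2}A^+\alpha$, with the sign $+$ on the first half of the interval and $-$ on the second. The term with $\alpha$ does not change $z(\tau)$, and it adds $\alpha$ to $\varphi(\tau)$. Choose $\alpha\in[-\pi,\pi]^r$ so that $\varphi(\tau)=\varphi_1$, and apply~\eqref{eq:effort} and~\eqref{eq:equiv}.
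\end{proof}

We call these trajectories {\em links}. There is thus a constant $C_0$ such that a link with $|z_1-z_0|\leq2\rho$ and $\tau\geq1/\rho$ has effort at most $\kappa:=C_0\rho$. Write $F:=F(a,v)$.

\xc{Proof of item~1.}
Suppose that a trajectory has effort less than $e:=F-2\kappa$, so that $e>0$. Append a link of duration $\kappa T/e$ that ends at $(z_0+v,\varphi(0))$. For large $T$, both pieces have effort at most $e/T$ times their duration. By~\eqref{eq:effort}, the resulting cycle has effort at most $e+\kappa<F$, which is impossible.

\xc{Proof of item~2.}
Take a cycle $(z,\varphi)$ with displacement $v$, duration $\tau$, and effort at most $F+\kappa$. Since $Av=0$, its translates by multiples of $v$ are trajectories, and we can run $j$ of them in succession. Then apply~\eqref{eq:scale} with $\mu=1/j$. We obtain a cycle with the same displacement and effort, with duration $j^2\tau$, that starts at $z(0)/j$.

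Set $e:=F+3\kappa$ and take the largest $j$ with $j^2\tau\leq(F+\kappa)T/e$. The ratio of the two sides tends to $1$ as $T\to\infty$. Share the remaining time equally between a link from the given initial state to the start of the cycle, and a link from its end to $z_1$. Each link lasts at least $\kappa T/e$, and for large $T$ it moves $z$ by at most $2\rho$. All three pieces then have effort at most $(1+o(1))e/T$ times their duration. By~\eqref{eq:effort}, the total effort is at most $F+4\kappa$ for large $T$.\hfill\qed

\subsection{On locked and mixed phases}

The following example shows that the optimization over cycles cannot be replaced by either of the guesses mentioned in the introduction. It is not used later. Let $p=2$ and
\begin{equation}\label{eq:example}
\dot x_1=u_1,\qquad\dot x_2=u_2+u_1\sin\theta,\qquad\dot\theta=x_1.
\end{equation}
This system coincides with its pendulum system at $0$, and
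$$S(\varphi)=\begin{bmatrix}1&\sin\varphi\\\sin\varphi&1+\sin^2\varphi\end{bmatrix},\qquad\|\xi\|_{0,\varphi}^2=\xi_1^2+(\xi_2-\xi_1\sin\varphi)^2.$$
Consider the transfer from $0$ to $v=(0,1)$. Locking the phase gives $TE_T\approx1$, and averaging gives $2/3$. Mixing phases freely would give the minimum of $v^\top(\int S\,\rrd\nu)^{-1}v$ over probability measures $\nu$ on $\T^1$, which is $1/2$.

\begin{proposition}\label{prop:example}
For system~\eqref{eq:example}, we have $\frac12<\lim_{T\to\infty}TE_T(0,\theta_0;v)<\frac23$.
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:pend}, the limit is $F(0,v)^2$. Apply item~1 of Proposition~\ref{prop:gain} to $v/|v|_0$. Since $V(0)=\R v$, the resulting $w$ is a positive multiple of $v$. So $F(0,v)^2<|v|_0^2=2/3$.

For the lower bound, we claim that there is $c\in(0,1)$ such that
\begin{equation}\label{eq:c}
\int_0^1\big[\cos^2\varphi+(\ddot\varphi-\sin\varphi)^2\big]\,\rrd t\geq c
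\end{equation}
for all $\varphi$ with $\ddot\varphi\in\mathrm{L}^2$. Otherwise, take a sequence for which the integral tends to $0$. Then $\ddot\varphi$ is bounded in $\mathrm{L}^2$. The numbers $\dot\varphi(0)$ are bounded too, since otherwise $\int\cos^2\varphi\to\frac12$ along a subsequence. So there is a $C^1$ limit point with $\cos\varphi\equiv0$ and $\ddot\varphi=\sin\varphi$, which is absurd.

Take a cycle with displacement $\sigma v$, where $\sigma>0$, duration $\tau$, and effort $e$. By~\eqref{eq:square} with $\lambda=(0,1)$,
$$2\xi_2-\|\xi\|_{0,\varphi}^2\leq2-\cos^2\varphi-(\ddot\varphi-\sin\varphi)^2.$$
Integrating over many periods and using~\eqref{eq:c}, we get $2\sigma-e^2/\tau\leq(2-c)\tau$. The rescaling~\eqref{eq:scale} preserves $e/\sigma$, so we may assume that $\sigma=(2-c)\tau$. Then $e^2/\sigma^2\geq1/(2-c)$. Hence $F(0,v)^2\geq1/(2-c)>1/2$.
\end{proof}

\section{The case of short transfers}\label{sec:short}

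We now go back to system~\eqref{eq:sys} and set
$$e^+(a,b):=\limsup_{T\to\infty}\ \sup_{\theta_0}\ e_T(a,\theta_0;b).$$
In this section we prove the infinitesimal form of Theorem~\ref{thm:limit}.

\begin{theorem}\label{thm:short}
Let $v\in V(a)$, let $b_h=a+hv+o(h)$ as $h\downarrow0$, and let $\epsilon>0$. For every sufficiently small $h>0$:
\begin{enumerate}
\item Every sequence of trajectories of~\eqref{eq:sys} with $T\to\infty$, $x(0)\to a$, and $x(T)\to b_h$ satisfies $\liminf\cE(u)\geq h(F(a,v)-\epsilon)$.
\item $e^+(a,b_h)\leq h(F(a,v)+\epsilon)$.
\end{enumerate}
\end{theorem}

\subsection{Transfers in bounded time}

\begin{lemma}\label{lem:step}
Let $X\subset\R^d$ be compact and $\ell_1\geq\ell_0(X)$. There are $\delta_1,C>0$ such that the following hold for $x\in X$, $\theta\in\T^n$, $\ell\in[\ell_1,2\ell_1]$, and $|\Delta|\leq\delta_1$. Among the controls that steer $(x,\theta)$ to $\{x+\Delta\}\times\T^n$ in time $\ell$:
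\begin{enumerate}
\item Each one with $\cE(u)\leq1$ satisfies $\|\Delta\|_{x,\theta,\ell}\leq\cE(u)+C\cE(u)^2$.
\item There is one with $\cE(u)\leq\|\Delta\|_{x,\theta,\ell}+C|\Delta|^2$.
\item There is one with $|u|\leq C|\Delta|$ that depends continuously on $(x,\theta,\Delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $B_0(t):=B(x,\theta+t\omega(x))$. If $\|u\|_{\mathrm{L}^1}\leq1$, then the trajectory stays within $C\|u\|_{\mathrm{L}^1}$ of the free motion. Hence
\begin{equation}\label{eq:expand}
x(\ell)-x=\int_0^\ell B_0u\,\rrd t+R(u),\qquad|R(u)|\leq C\|u\|_{\mathrm{L}^1}^2,
\end{equation}
with $R$ continuous. Since $\mathrm{L}^p$ is the dual of $\mathrm{L}^q$, the Hahn--Banach theorem gives
\begin{equation}\label{eq:dual}
\|\Delta\|_{x,\theta,\ell}=\min\Big\{\cE(u)\ \Big|\ \int_0^\ell B_0u\,\rrd t=\Delta\Big\}.
\end{equation}
Item~1 follows from~\eqref{eq:expand} and~\eqref{eq:dual}.

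By the choice of $\ell_0$ and compactness, the Gramian $W:=\int_0^\ell B_0B_0^\top\rrd t$ has a uniformly bounded inverse. Let $u_0$ attain the minimum in~\eqref{eq:dual}. The map $\lambda\mapsto-W^{-1}R(u_0+B_0^\top\lambda)$ sends the ball of radius $|\Delta|$ into the ball of radius $C|\Delta|^2$. For small $\delta_1$, it has a fixed point by Brouwer's theorem. The control $u_0+B_0^\top\lambda$ then proves item~2.

For item~3, use the controls $u=B_0^\top\lambda$. The map $\lambda\mapsto x(\ell)-x$ is smooth in all variables, vanishes at $0$, and has derivative $W$ there. Apply the inverse function theorem with parameters.
\end{proof}

Any interval $[0,T]$ with $T\geq\ell_1$ can be divided into {\em steps} $J_j=[t_j,t_{j+1}]$ of a common length $\ell\in[\ell_1,2\ell_1]$. For large $T$, item~3 lets us follow a straight segment from $a$ to $b$ at the times $t_j$, with $|u|\leq C|a-b|/T$. Thus, for $a,b$ in a closed ball $X$,
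\begin{equation}\label{eq:crude}
e^+(a,b)\leq C_X|a-b|.
\end{equation}

\subsection{Comparison with the pendulum system}

Fix $a$, with its matrices $N$ and $A$, and straighten the resonance by the map
$$\Psi(x):=x-a+A^+\big(N\omega(x)-A(x-a)\big).$$
It satisfies
\begin{equation}\label{eq:Psi}
\Psi(a)=0,\qquad\Psi'(a)=I,\qquad A\Psi(x)=N\omega(x).
\end{equation}
We write $\Psi^{-1}$ for its inverse near $a$. In the next proposition, it is essential that $\delta$ does not depend on $T$.

\begin{proposition}\label{prop:compare}
For every $\eta>0$, there are $\ell_1,\delta>0$ such that the following hold for all $T\geq\ell_1$:
\begin{enumerate}
\item Given a trajectory of~\eqref{eq:sys} on $[0,T]$ with $|x(0)-a|\leq\delta$ and effort $e\leq\delta$, there is a trajectory of the pendulum system at $a$ on $[0,T]$, from $\Psi(x(0))$ to $\Psi(x(T))$, with effort at most $(1+\eta)e$.
\item Given a trajectory of the pendulum system at $a$ on $[0,T]$ that starts at $(0,N\theta_0)$ and has effort $e\leq\delta$, there is a trajectory of~\eqref{eq:sys} that starts at $(a,\theta_0)$, satisfies $x(T)=\Psi^{-1}(z(T))$, and has effort at most $(1+\eta)e$.
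\end{enumerate}
\end{proposition}

\begin{proof}
Let $X$ be the closed unit ball about $a$. Choose $\ell_1\geq\ell_0(X)$ so that the norms $\|\cdot\|_{a,\theta,\ell}$ and $\|\cdot\|_{a,N\theta}$ agree within a factor $1+\eta/2$ for all $\theta$ and all $\ell\geq\ell_1$. Divide $[0,T]$ into steps as above. Constants below may depend on $\ell_1$, but not on $T$ or $\delta$.

\xc{The phase estimate.}
Suppose that a trajectory $(x,\theta,u)$ of~\eqref{eq:sys} and a trajectory $(z,\varphi,\xi)$ of~\eqref{eq:pend} satisfy
\begin{equation}\label{eq:matched}
\begin{gathered}
\varphi(0)=N\theta(0),\qquad z(t_j)=\Psi(x(t_j))\ \mbox{ for all }j,\\
|x(0)-a|+\int_0^T(|u|+|\xi|)\,\rrd t\leq C\delta.
\end{gathered}
\end{equation}
Then $|x-a|+|z|\leq C\delta$ throughout. By the last identity in~\eqref{eq:Psi},
$$\frac{\rrd}{\rrd t}(N\theta-\varphi)=A(\Psi(x)-z)+NGu.$$
On the step $J_j$, we have $|\Psi(x)-z|\leq C\int_{J_j}(|u|+|\xi|)$. Integrating and summing over the steps, we obtain
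$$\sup_{[0,T]}|N\theta-\varphi|\leq C\int_0^T(|u|+|\xi|)\,\rrd t\leq C\delta.$$
Since $|\dot\varphi|\leq C\delta$, it follows that $|\varphi(t)-N\theta(t_j)|\leq C\delta$ on $J_j$.

Write $\|\cdot\|_j:=\|\cdot\|_{x(t_j),\theta(t_j),\ell}$. By Minkowski's inequality, $H_\ell$ is Lipschitz in $x$ and $H(a,\varphi;\lambda)$ is Lipschitz in $\varphi$, uniformly in unit $\lambda$. Therefore, for $t\in J_j$,
\begin{equation}\label{eq:norms}
\|\cdot\|_j\ \mbox{ and }\ \|\cdot\|_{a,\varphi(t)}\ \mbox{ agree within a factor }(1+\eta/2)(1+C\delta).
\end{equation}
We also note that if $z=\Psi(x)$ at both ends of $J_j$, and $x$ is within $C\delta$ of $a$ there, then the increments over $J_j$ satisfy
\begin{equation}\label{eq:incr}
|\Delta_jz-\Delta_jx|\leq C\delta|\Delta_jx|.
\end{equation}

\xc{Proof of item~1.}
Let $z$ be the piecewise linear interpolation of the points $\Psi(x(t_j))$. Let $\xi:=\dot z$, and let $\varphi$ solve~\eqref{eq:pend} with $\varphi(0)=N\theta(0)$. Then $\int|\xi|\leq C\int|u|\leq C\delta$, so~\eqref{eq:matched} holds. Item~1 of Lemma~\ref{lem:step} and~\eqref{eq:incr} give $\|\Delta_jz\|_j\leq(1+C\delta)\cE_{J_j}(u)$. On $J_j$ we have $\xi=\Delta_jz/\ell$, so the effort of the pendulum trajectory on $J_j$ is at most $\sup_{t\in J_j}\|\Delta_jz\|_{a,\varphi(t)}$. By~\eqref{eq:norms}, this is at most $(1+\eta)\cE_{J_j}(u)$ when $\delta$ is small. The inequality holds on every step, and hence on $[0,T]$.

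\xc{Proof of item~2.}
We have $|z|\leq\int|\xi|\leq\beta\delta$. Use item~2 of Lemma~\ref{lem:step} on each step in turn, so that $x(t_j)=\Psi^{-1}(z(t_j))$ for all $j$. By~\eqref{eq:incr},
$$\cE_{J_j}(u)\leq(1+C\delta)\|\Delta_jz\|_j\leq(1+C\delta)\int_{J_j}\|\xi\|_j\,\rrd t.$$
With~\eqref{eq:equiv}, this gives $\int|u|\leq C\int|\xi|\leq C\delta$, so~\eqref{eq:matched} holds. We may thus apply~\eqref{eq:norms}. For small $\delta$, it shows that $\cE_{J_j}(u)$ is at most $1+\eta$ times the effort of the pendulum trajectory on $J_j$. Again the inequality extends to $[0,T]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:short}}

Write $F:=F(a,v)$. Fix $\eta>0$ and take $\delta$ from Proposition~\ref{prop:compare}. With $C$ the constant of Theorem~\ref{thm:pend}, let $h$ be so small that $b_h$ lies in the neighborhood on which $\Psi$ is inverted, and
$$|\Psi(b_h)-hv|<\eta h,\qquad h(F+C\eta)\leq\delta.$$
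We apply Theorem~\ref{thm:pend} to the vector $hv$, with $\rho=\eta h$.

For item~1, we need only consider trajectories with $\cE(u)\leq hF$. Far enough along the sequence, item~1 of Proposition~\ref{prop:compare} and item~1 of Theorem~\ref{thm:pend} apply, and give $(1+\eta)\cE(u)\geq h(F-C\eta)$. The second items of these two results give $e^+(a,b_h)\leq(1+\eta)h(F+C\eta)$. Both claims follow when $\eta$ is small enough in terms of $\epsilon$.\hfill\qed

\section{Proof of Theorem~\ref{thm:limit}}\label{sec:general}

\subsection{Proof of convergence}\label{ssec:conv}

We bound $e_T$ from above and from below.

\xc{The upper bound.}
The function $e^+$ satisfies the triangle inequality. Indeed, to go from $a$ to $c$ through $b$, divide the time in proportion to $e^+(a,b)+\epsilon$ and $e^+(b,c)+\epsilon$, and use~\eqref{eq:effort}. Together with~\eqref{eq:crude}, this shows that $e^+(a,\cdot)$ is locally Lipschitz.

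Let $\gamma$ be an absolutely continuous curve from $a$ to $b$. The function $\psi(s):=e^+(a,\gamma(s))$ is absolutely continuous and $\psi(0)=0$. At almost every $s$, the vector $\dot\gamma(s)$ exists and lies in $V(\gamma(s))$. By item~2 of Theorem~\ref{thm:short}, almost everywhere,
$$\dot\psi(s)\leq\limsup_{h\downarrow0}\frac{e^+(\gamma(s),\gamma(s+h))}h\leq F(\gamma(s),\dot\gamma(s)).$$
Integrating and minimizing over $\gamma$, we get $e^+(a,b)\leq\sD(a,b)$.

\xc{The lower bound.}
Consider transfers $(x_i,\theta_i,u_i)$ from $a$ to $b$, with arbitrary initial angles, such that $T_i\to\infty$ and $\cE(u_i)\to e<\infty$. The curves $\gamma_i(s):=x_i(T_is)$ satisfy $\|\dot\gamma_i\|_{\mathrm{L}^p(0,1)}\leq\beta\cE(u_i)$. Since $p>1$, after passing to a subsequence they converge uniformly to an absolutely continuous curve $\gamma$ from $a$ to $b$. Set
$$\chi(s):=\liminf_{i\to\infty}\cE_{[0,sT_i]}(u_i).$$
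By~\eqref{eq:effort},
$$\chi(s+h)-\chi(s)\geq\liminf_{i\to\infty}\cE_{[sT_i,(s+h)T_i]}(u_i).$$
So $\chi$ is nondecreasing, and item~1 of Theorem~\ref{thm:short} gives $\dot\chi\geq F(\gamma,\dot\gamma)$ almost everywhere. Hence
$$e=\chi(1)\geq\int_0^1\dot\chi\,\rrd s\geq\int_0^1F(\gamma,\dot\gamma)\,\rrd s\geq\sD(a,b).$$

The two bounds prove that $e_T\to\sD(a,b)$ uniformly in $\theta_0$. If $e=\sD(a,b)$, then the last display shows that $\gamma$ is a minimizer, which is item~1. Item~2 now follows from Theorem~\ref{thm:short} with $b_h=a+hv$.\hfill\qed

\subsection{Proof of item~3}

We claim that, for large $\tau$, any state $(b,\theta)$ can be steered to any state $(b,\theta_1)$ in time $\tau$ with $|u|\leq C\tau^{-2}$. Choose $\alpha_0\in[-\pi,\pi]^n$ with $\theta_1=\theta+\tau\omega(b)+\alpha_0$ in $\T^n$. For $|\alpha-\alpha_0|\leq1$, let
$$y_\alpha(t):=b+4\tau^{-2}\min(t,\tau-t)\,\omega'(b)^+\alpha.$$
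Use item~3 of Lemma~\ref{lem:step} on each step to get $x(t_j)=y_\alpha(t_j)$. Then $x(\tau)=b$, the trajectory depends continuously on $\alpha$, and both $u$ and $x-y_\alpha$ are $O(\tau^{-2})$. Since $y_\alpha-b=O(\tau^{-1})$, we have
$$\dot\theta=\omega(b)+\omega'(b)(y_\alpha-b)+O(\tau^{-2}).$$
So $\int_0^\tau\dot\theta\,\rrd t=\tau\omega(b)+\alpha+\zeta(\alpha)$, where $\zeta$ is continuous and $O(1/\tau)$. For large $\tau$, Brouwer's theorem gives $\alpha$ with $\alpha=\alpha_0-\zeta(\alpha)$. This proves the claim.

Now fix $\eta\in(0,1)$. Go to $\{b\}\times\T^n$ almost optimally in time $(1-\eta)T$, and apply the claim with $\tau=\eta T$. By~\eqref{eq:effort}, the total effort is at most $\sD(a,b)/(1-\eta)+o(1)$. Since $\eta$ is arbitrary and a further constraint cannot lower the effort, item~3 follows.\hfill\qed

\subsection{Systems over an open set}\label{ssec:open}

Suppose that~\eqref{eq:sys} is given, and is regular, only for $x$ in a connected open set $\Omega\subset\R^d$, with $B$ not necessarily bounded. Define $e_T$ and $\sD$ using trajectories and curves in $\Omega$. Then $e_T(a,\theta_0;b)\to\sD(a,b)$ still holds, provided that $a$ has a compact neighborhood $X\subset\Omega$ such that
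$$\sD(a,b)\leq\sD(a,y)\quad\mbox{for all }y\in\partial X.$$
Indeed, Sections~\ref{sec:pend} and~\ref{sec:short} and the upper bound of Subsection~\ref{ssec:conv} are local. For the lower bound, stop each trajectory when it first reaches $\partial X$, if it does. This does not increase its effort. Since $\int_0^t|u|\leq(t/T)^{1/q}\cE(u)$, the durations of the stopped trajectories still tend to infinity. The argument of Subsection~\ref{ssec:conv} then produces a curve of length at most $e$ from $a$ to $b$ or to $\partial X$. In either case, $e\geq\sD(a,b)$.

\end{document}
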